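\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\title{\large\bf The Joint Range of Several Quadratic Functions on Hilbert Space: a Sharp Index Condition\thanks{\emph{Mathematics Subject Classification.} 90C20, 90C26, 52A20. \emph{Key words and phrases.} Joint range, hidden convexity, Morse index, S-lemma.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

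\begin{document}
\maketitle

\begin{abstract}
Let $F$ be a quadratic mapping from a Hilbert space $\HH$ to $\R^m$ and let $\Lambda$ be a convex cone. Suppose that no function $\lambda^TF$, with $\lambda$ in the dual cone, has Morse index between $1$ and $m-2$. We prove that, apart from one explicit family, $F(\HH)+\Lambda$ contains the relative interior of its convex hull, and that it is convex if a similar condition holds on supporting subspaces. For $m=2$ both conditions are empty. Under a definiteness assumption they are also necessary for convexity to hold for all linear terms.
\end{abstract}

\section{Introduction}

Dines \cite{Dines} proved that two real quadratic forms have a convex joint range. Results of this kind lie behind the S-lemma and strong duality in nonconvex quadratic programming. They have been extended to pairs of inhomogeneous functions on $\R^n$ (see \cite{Polyak}, \cite{TT}, \cite{FO}) and on Hilbert space (see \cite{BS}, \cite{CFM}). We start from two recent theorems. The first is due to Nguyen; in finite dimension it goes back to \cite{TT} and \cite{FO}. The second is due to Tuan and Huy.

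\begin{theorem}[\cite{Nguyen}]\label{old1}
Let $F:\HH\to\R^2$ be a quadratic mapping on a Hilbert space and let $\Lambda$ be the convex cone generated by two linearly independent vectors. Then $F(\HH)+\Lambda$ is convex.
\end{theorem}

\begin{theorem}[\cite{TH}]\label{old2}
Let $Q=(q_1,q_2,q_3)$ be a triple of quadratic forms on $\R^n$. Then $Q(\R^n)+\R^3_+$ is convex if and only if a nontrivial nonnegative combination of the $q_i$ is positive semidefinite, or all $q_i$ are negative at a common point.
\end{theorem}

Theorem \ref{old1} fails for three functions, and Theorem \ref{old2} fails when linear terms are present \cite[Example 3]{TH}. Huy et al.\ \cite{HHNTT} ask which assumptions restore convexity for $m$ functions. They give a partial answer when all functions but one are convex.

We extend Theorem \ref{old1} to every $m$ and every convex cone $\Lambda\subset\R^m$. Let $\gamma$ be the smallest \emph{nonzero} number of negative directions of a combination $\lambda^TF$, where $\lambda$ runs over the dual cone. We prove the following.
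\begin{itemize}
\item If $\gamma\ge m-1$, then $F(\HH)+\Lambda$ contains the relative interior of its convex hull, except for an explicit family in which $\Lambda$ is a ray or $\{0\}$. Under a similar condition on supporting subspaces, the set itself is convex (Theorem \ref{main}). No definiteness, closedness or symmetry is assumed.
\item If $\Lambda$ is closed and pointed and one of these combinations is positive definite, the conditions characterize the quadratic parts for which $F(\HH)+\Lambda$ is convex for all linear terms (Theorem \ref{converse}). In particular, the bound $m-1$ cannot be lowered.
\end{itemize}
Since $\gamma\ge1$ always, Theorem \ref{old1} is contained in the case $m=2$. We also extend Theorem \ref{old2} to $m$ forms and obtain an S-lemma with $m-1$ constraints.

The idea of deriving almost convexity from spectral properties of the combinations $\lambda^TF$ is due to Matveev \cite{Matveev}. We know that work only from summaries, and we claim no novelty for almost convexity in the easier range $\gamma\ge m$. Our contribution concerns the critical value $m-1$, the exceptions occurring there, convexity up to the boundary, and the converse. Large indices also arise from symmetry, as in the complex S-lemma \cite{FY}, \cite{BE}, in problems with repeated blocks \cite{Beck}, \cite{WK}, and for shift-invariant forms \cite{MT}. Studying quadratic systems through the index on a sphere of multipliers is Agrachev's method; see \cite{AL} for homogeneous systems in finite dimension. In place of the spectral sequences used there, we give a direct construction which ends with Brouwer's theorem.

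\section{Preliminaries}

Let $\HH$ be a real Hilbert space. A quadratic mapping is a mapping
\[
F(x)=Q(x)+Lx+c,\qquad Q(x)=(\langle P_1x,x\rangle,\dots,\langle P_mx,x\rangle)^T,
\]
where the $P_i$ are bounded self-adjoint operators, $L:\HH\to\R^m$ is bounded and linear, and $c\in\R^m$. For $\lambda\in\R^m$ put
\[
f_\lambda=\lambda^TF,\qquad q_\lambda=\lambda^TQ,\qquad P_\lambda=\textstyle\sum_i\lambda_iP_i .
\]
The index $\ind q$ of a quadratic form is the supremum of the dimensions of the subspaces on which $q$ is negative definite.

Throughout, $\Lambda\subset\R^m$ is a convex cone containing $0$, not necessarily closed, and $\Lambda^*=\{\lambda:\lambda^Te\ge0\text{ for all }e\in\Lambda\}$. We write $\RR=F(\HH)+\Lambda$ and
\[
\gamma=\gamma(Q,\Lambda)=\inf\{\ind q_\lambda:\ \lambda\in\Lambda^*,\ \ind q_\lambda>0\}\in\{1,2,\dots,\infty\},
\]
with $\inf\emptyset=\infty$. Standard facts on relative interiors and dual cones are taken from \cite{Rock}.

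In this section $m\ge2$, $k=m-1$, $\Sp$ is the unit sphere of $\R^m$, and $\Omega=\Sp\cap\Lambda^*$. A \emph{section} is a continuous map $\sigma$ from $\Sp$ into a finite-dimensional subspace of $\HH$. It is \emph{negative} at $\lambda$ if $f_\lambda(\sigma(\lambda))<0$. The first lemma is a form of the classical Gale--Nikaido--Debreu lemma.

\begin{lemma}\label{fixed}
If some section is negative on $\Omega$, then $0\in F(\HH)+\overline\Lambda$.
\end{lemma}

\begin{proof}
Extend the section to the unit ball by $\sigma(t\lambda)=t\sigma(\lambda)$ for $0\le t\le1$. Let $\pi$ be the nearest point projection onto $\Lambda^*$. Then $\pi(y)^Ty=|\pi(y)|^2$, and $\pi(y)=0$ exactly when $y\in-\overline\Lambda$. If the conclusion fails, then
\[
\lambda\mapsto \pi(F(\sigma(\lambda)))\big/\big|\pi(F(\sigma(\lambda)))\big|
\]
maps the ball continuously into $\Omega$. By Brouwer's theorem it has a fixed point $\lambda\in\Omega$. There $f_\lambda(\sigma(\lambda))=|\pi(F(\sigma(\lambda)))|>0$, a contradiction.
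\end{proof}

To construct such a section, we shrink the set where negativity fails to finitely many points, and move these to places where they can be removed. This is a familiar device of obstruction theory. We use the following terms.
\begin{itemize}
\item A closed set $B\subset\Sp$ is \emph{admissible} if, for every open $W\supset B$, some section is negative on $\Sp\setminus W$. Closed supersets of admissible sets are admissible.
\item $O=\{\lambda\in\Sp:\ind q_\lambda\ge k\}$. A \emph{good cap} is an open spherical cap $D$, smaller than a hemisphere, together with a $k$-dimensional subspace $N\subset\HH$ on which $q_\lambda$ is negative definite for all $\lambda\in\overline D$. The set $O$ is the union of the good caps, so it is open.
\item A point $p\in\Sp$ is a \emph{sink} if there are $x_0\in\HH$ and a $k$-dimensional subspace $N$ such that $q_p$ is negative definite on $N$ and $f_p<0$ on $x_0+N$.
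\end{itemize}

\begin{lemma}\label{sink}
If $p\in\Sp$ and $\ind q_p\ge m$, then $p$ is a sink. If $p$ is a sink, then so are all nearby points, with the same $x_0$ and $N$.
\end{lemma}

\begin{proof}
In an $m$-dimensional subspace on which $q_p$ is negative definite, the set $\{f_p\ge0\}$ is bounded. Take for $x_0+N$ a hyperplane of that subspace which misses it. For the second assertion, there are $\delta,M>0$ such that
\[
f_p(x_0+y)\le-\delta(1+\|y\|^2),\qquad |F(x_0+y)|\le M(1+\|y\|^2)\qquad(y\in N).
\]
So it suffices that $|\lambda-p|<\delta/M$.
\end{proof}

\begin{lemma}\label{move}
Let $B$ be admissible and let $D$ be a good cap with subspace $N$.
\begin{itemize}
\item[(a)] For every $p\in D$, the set $(B\setminus D)\cup\{p\}$ is admissible.
\item[(b)] If there is $x_0$ such that $f_\lambda<0$ on $x_0+N$ for all $\lambda\in D$, then $B\setminus D$ is admissible.
\end{itemize}
\end{lemma}

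\begin{proof}
In (a) put $x_0=0$, and in (b) fix any $p\in D$. Let $W$ be an open set containing the set claimed to be admissible. Since $B\subset W\cup D$, some section $\sigma$ is negative on the compact set $T=\Sp\setminus(W\cup D)$. Uniformly small changes of $\sigma$ preserve this property.

Let $u(\lambda)\in N$ be the gradient at $0$ of the function $y\mapsto f_\lambda(\sigma(\lambda)+y)$ on $N$. We may assume that
\begin{equation}\label{nonzero}
u(\lambda)\ne0\quad\text{for all }\lambda\in\partial D.
\end{equation}
Indeed, $\partial D$ is a sphere of dimension $k-1<\dim N$, so the image of a smooth map $\partial D\to N$ has measure zero. By smoothing and then translating, we find $u':\partial D\to N\setminus\{0\}$ as close to $u$ as we wish. For $\lambda\in\partial D$, the Hessian $A_\lambda$ of $q_\lambda|_N$ is invertible. Extend $A_\lambda^{-1}(u'(\lambda)-u(\lambda))$ to a small continuous map $h:\Sp\to N$. Replacing $\sigma$ by $\sigma+h$ replaces $u$ by $u'$ on $\partial D$, which gives \eqref{nonzero}.

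Choose a continuous $\chi:\Sp\to[0,1]$, equal to $1$ on $\overline D$, such that $q_\lambda|_N$ is negative definite wherever $\chi(\lambda)>0$. Put $v=-\chi u$ on $\Sp\setminus D$. Identify $\overline D$ with a closed ball centered at $p$ by a homeomorphism, and extend $v$ to $D$ by $v(s\theta)=sv(\theta)$ for $\theta\in\partial D$, $0\le s\le1$. Then $v:\Sp\to N$ is continuous, and by \eqref{nonzero} its only zero in $\overline D$ is $p$.

Take an open cap $D_0\ni p$ with $\overline{D_0}\subset D$, and with $D_0\subset W$ in case (a). Let $\tau$ be a section equal to $\sigma$ outside $D$ and to $x_0$ on $D_0$. For $t>0$ consider the section $\sigma_t=\tau+tv$. On $T$ we have
\[
f_\lambda(\sigma_t(\lambda))=f_\lambda(\sigma(\lambda))-t\chi(\lambda)\|u(\lambda)\|^2+t^2\chi(\lambda)^2q_\lambda(u(\lambda))<0 .
\]
On the compact set $\overline D\setminus D_0$, the function $q_\lambda(v(\lambda))$ has a negative maximum, so $\sigma_t$ is negative there for large $t$. In case (a), these two sets cover $\Sp\setminus W$. In case (b), $\sigma_t$ is also negative on $D_0$, because it maps $D_0$ into $x_0+N$.
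\end{proof}

\begin{proposition}\label{solve}
Assume that $\gamma\ge m-1$ and $0\in\inte\conv\RR$. If every connected component of $O$ that lies in $\Omega$ contains a sink, then $0\in F(\HH)+\overline\Lambda$.
\end{proposition}

\begin{proof}
Let $C=\{\lambda\in\Omega:q_\lambda\ge0\}$. This set is compact, and $\Omega\setminus C\subset O$ because $\gamma\ge k$. Since $0\in\inte\conv\RR$, every $f_\lambda$ with $\lambda\in\Omega$ takes a negative value. By compactness there are $x_1,\dots,x_n$ and $\varepsilon>0$ such that the functions $\rho_i(\lambda)=\max\{-f_\lambda(x_i),0\}$ have sum at least $\varepsilon$ on $C$. The section
\[
\sigma(\lambda)=\frac{\sum_i\rho_i(\lambda)x_i}{\max\{\varepsilon,\sum_i\rho_i(\lambda)\}}
\]
is negative on $C$, since $f_\lambda$ is convex for $\lambda\in C$. Hence $B_0=\{\lambda:f_\lambda(\sigma(\lambda))\ge0\}$ is admissible, and $B_0\cap\Omega$ is a compact subset of $O$.

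Cover $B_0\cap\Omega$ by finitely many good caps and apply Lemma \ref{move}(a) to each in turn. We obtain an admissible set of the form
\begin{equation}\label{form}
B\cup Z,\qquad B\text{ closed},\quad B\cap\Omega=\emptyset,\quad Z\subset O\text{ finite}.
\end{equation}
Choose such a set with $Z$ of least cardinality, and suppose that $z\in Z$. Put $B'=B\cup(Z\setminus\{z\})$ and
\[
Y=\{p\in O:\ B'\cup\{p\}\text{ is admissible}\}.
\]
By Lemma \ref{move}(a), a good cap which meets $Y$ lies in $Y$. Thus $Y$ is open and closed in $O$, and it contains the component of $z$. By hypothesis, some $p\in Y$ lies outside $\Omega$ or is a sink. In the first case, $(B\cup\{p\})\cup(Z\setminus\{z\})$ is an admissible set of the form \eqref{form}. In the second case, $B'$ is admissible by Lemmas \ref{sink} and \ref{move}(b). Both cases contradict minimality.

Therefore $Z=\emptyset$. Taking $W=\Sp\setminus\Omega$, we get a section which is negative on $\Omega$, and Lemma \ref{fixed} applies.
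\end{proof}

\section{The main result}

Now let $m\ge1$. A set is \emph{almost convex} if it contains the relative interior of its convex hull. Such a set has convex closure.

We call $(F,\Lambda)$ \emph{exceptional} if, after a linear change of coordinates in $\R^m$,
\begin{itemize}
\item $F=(\ell,g)$, where $\ell:\HH\to\R^{m-1}$ is affine and onto;
\item $g$ is not convex, but is bounded below on some level set of $\ell$;
\item $\Lambda\subset\{0\}\times\R_+$.
\end{itemize}
The model is the paraboloid $F(x)=(x,-|x|^2)$ on $\R^{m-1}$. This obstruction is known from the study of one quadratic function together with affine ones \cite{XWS}, \cite{FO2}. A pair is never exceptional if $m=1$, if $F=Q$, or if $Q(\HH)\cup\Lambda$ is not contained in a line.

We call $(Q,\Lambda)$ \emph{regular} if $\gamma\ge m$, or if $\gamma=m-1$ and there are no vector $\nu\ne0$ and scalar form $q$ with
\begin{equation}\label{par}
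Q(x)=q(x)\nu,\qquad \ind q=m-1,\qquad\Lambda\subset\R_+\nu .
\end{equation}
When $\Lambda$ is not contained in a ray, regularity simply means $\gamma\ge m-1$.

\begin{lemma}\label{exc}
If $(F,\Lambda)$ is exceptional, then $\RR$ is not almost convex and $(Q,\Lambda)$ is not regular.
\end{lemma}

\begin{proof}
Let $q$ be the quadratic part of $g$, let $q(v)<0$, and let $g$ be bounded below on $\ell^{-1}(y_0)$. The midpoint of $F(x+tv)$ and $F(x-tv)$ is $F(x)+t^2(0,q(v))$. Hence $\conv F(\HH)$ is stable under decreasing the last coordinate. Choose $x_1,\dots,x_m$ such that the $\ell(x_i)$ span a simplex $\Delta$ with $y_0$ in its interior. Then $\conv\RR$ contains $\Delta\times(-\infty,\min_ig(x_i)]$. For very negative $s$, the point $(y_0,s)$ is therefore interior to $\conv\RR$, but it is not in $\RR$.

The form $q$ is nonnegative on the direction space of $\ell^{-1}(y_0)$, which has codimension $m-1$. Since $(0,\dots,0,1)\in\Lambda^*$, we get $\gamma\le\ind q\le m-1$. If $\gamma=m-1$, then \eqref{par} holds.
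\end{proof}

Boundary points require one more notion. A subspace $E\subset\R^m$ is \emph{supporting} if there is a chain $\R^m=E_0\supset\dots\supset E_j=E$, $j\ge0$, with
\[
E_i=E_{i-1}\cap\lambda_i^\perp,\qquad0\ne\lambda_i\in E_{i-1},\qquad\lambda_i^Ty\ge0\ \text{ for }y\in(Q(\HH)\cup\Lambda)\cap E_{i-1}.
\]
The zero set of a nonnegative form is a subspace. So induction along the chain shows that $\HH_E=Q^{-1}(E)$ is a closed subspace of $\HH$. The same induction gives
\begin{equation}\label{face}
y_1,\dots,y_n\in Q(\HH)\cup\Lambda,\quad y_1+\dots+y_n\in E\quad\Longrightarrow\quad y_1,\dots,y_n\in E .
\end{equation}
Let $Q_E:\HH_E\to E$ be the restriction of $Q$, and put $\Lambda_E=\Lambda\cap E$ and $\gamma_E=\gamma(Q_E,\Lambda_E)$. All notions for $(Q_E,\Lambda_E)$ refer to the target space $E$, with $\dim E$ in place of $m$. The \emph{face condition} is
\begin{equation}
(Q_E,\Lambda_E)\text{ is regular for every supporting subspace }E\ne\R^m.\tag{FC}
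\end{equation}
It holds, for example, if $\gamma_E\ge\dim E$ for all these $E$, and hence always for $m\le2$. A supporting subspace of $(Q_E,\Lambda_E)$ is also one of $(Q,\Lambda)$, so (FC) passes to $(Q_E,\Lambda_E)$.

\begin{theorem}\label{main}
Let $F:\HH\to\R^m$ be a quadratic mapping and let $\Lambda\subset\R^m$ be a convex cone with $\gamma(Q,\Lambda)\ge m-1$.
\begin{itemize}
\item[(a)] $F(\HH)+\Lambda$ is almost convex if and only if $(F,\Lambda)$ is not exceptional.
\item[(b)] Under {\rm(FC)}, $F(\HH)+\Lambda$ is convex if and only if $(F,\Lambda)$ is not exceptional.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{exc}, we may assume that $(F,\Lambda)$ is not exceptional. For $m=1$ the set $\RR$ is an interval, so let $m\ge2$.

(a) It suffices to treat closed cones. Indeed, the hypotheses depend only on $\overline\Lambda$. Every $w\in\ri\conv\RR$ can be written as $a+2e$ with $a\in\ri\conv F(\HH)$ and $e\in\ri\Lambda=\ri\overline\Lambda$. The closed case gives $a+e\in F(\HH)+\overline\Lambda$, and $\overline\Lambda+e\subset\Lambda$.

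So let $\Lambda$ be closed. After translating $F$, we must show that $0\in\ri\conv\RR$ implies $0\in\RR$.

\medskip
\noindent{\bf Case 1:} $\gamma\ge m$, or $\conv\RR$ has empty interior.

If $\gamma\ge m$ and $0\in\inte\conv\RR$, then every point of $O\cap\Omega$ is a sink by Lemma \ref{sink}, and Proposition \ref{solve} applies. If the interior is empty, then $F(\HH)$ and $\Lambda$ lie in the proper subspace $E$ spanned by $\RR$. Regard $F$ as a mapping into $E$. This does not change $\gamma$, and $\gamma\ge m-1\ge\dim E$. So the preceding argument applies in $E$, the case $\dim E\le1$ being trivial.

\medskip
In the remaining cases, $0\in\inte\conv\RR$. By Proposition \ref{solve}, we may assume that some component $O_1$ of $O$ lies in $\Omega$ and contains no sink.

\medskip
\noindent{\bf Case 2:} $Q(\HH)$ is not contained in a line.

The set $U=\{\lambda\in\Sp:\ind q_\lambda>0\}$ is the union of the open hemispheres $\{\lambda:\lambda^TQ(x)<0\}$ with $Q(x)\ne0$. Two of them meet if the corresponding values of $Q$ are linearly independent. Otherwise both meet a third one. Hence $U$ is connected.

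A limit point of $O_1$ in $U$ belongs to $\Omega$, hence to $O$ because $\gamma\ge k$, and hence to $O_1$. So $O_1$ is open and closed in $U$, and $O_1=U$. In particular, there is no sink at all.

Since $Q$ takes two independent values, there is $\mu\in\Sp$ such that $q_\mu$ takes both signs. Then $\pm\mu\in U=O_1$. Thus there are $k$-dimensional subspaces $N_-$ and $N_+$ on which $q_\lambda$ is respectively negative and positive definite, for all $\lambda\in\R^m$ near $\mu$. On $N_-\oplus N_+$, the form $q_\lambda$ has signature $(k,k)$ and is nondegenerate. So the restriction of $f_\lambda$ to this space has a unique critical point $x(\lambda)$, which depends smoothly on $\lambda$.

Put $\varphi(\lambda)=f_\lambda(x(\lambda))$. This number is the maximum of $f_\lambda$ on $x(\lambda)+N_-$ and its minimum on $x(\lambda)+N_+$. If $\varphi(\lambda)<0$, then $\lambda/|\lambda|$ is a sink. If $\varphi(\lambda)>0$, then $-\lambda/|\lambda|$ is a sink. Therefore $\varphi$ vanishes near $\mu$. Since $x(\mu)$ is critical, the chain rule gives
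\[
0=\nabla\varphi(\mu)=F(x(\mu))\in\RR .
\]

\noindent{\bf Case 3:} $Q(\HH)$ is contained in a line.

In suitable orthonormal coordinates, $F=(\ell,g)$ with $\ell$ affine. Then $q_\lambda=\lambda_mq$, where $q$ is the quadratic part of $g$. After a change of sign, $O_1=\{\lambda\in\Sp:\lambda_m>0\}$. Hence $g$ is not convex, and $O_1\subset\Lambda^*$ gives $\Lambda\subset\{0\}\times\R_+$. The map $\ell$ is onto, because $\conv\RR$ has interior points. As the pair is not exceptional, $g$ is unbounded below on $\ell^{-1}(0)$.

Suppose that $0\notin\RR$. Then $\Lambda=\{0\}$, and $g<0$ on $\ell^{-1}(0)$ by the Intermediate Value Theorem. So $-g$ is bounded below on $\ell^{-1}(0)$. Since the pair is not exceptional in the coordinates $(\ell,-g)$ either, $g$ is concave. Write $0=\sum_it_iF(x_i)$ as a convex combination and put $\bar x=\sum_it_ix_i$. Then $\ell(\bar x)=0$ and $g(\bar x)\ge0$, a contradiction. This proves (a).

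\medskip
(b) We show by induction on $m$ that, under (FC), an almost convex $\RR$ is convex. Let $w\in\conv\RR$. If $w$ is an interior point, then $w\in\RR$. Otherwise there is $\lambda\ne0$ with $\lambda^Ty\ge\lambda^Tw$ for all $y\in\RR$. Then $\lambda\in\Lambda^*$ and $q_\lambda\ge0$, so $E=\lambda^\perp$ is supporting. Write
\[
w=\sum_it_iF(x_i)+e,\qquad t_i>0,\quad\sum_it_i=1,\quad e\in\Lambda .
\]
Multiplying by $\lambda^T$ shows that $e\in\Lambda_E$ and $f_\lambda(x_i)=\lambda^Tw=\min f_\lambda$ for all $i$. The minimizers of $f_\lambda$ form the set $x_1+\HH_E$. Therefore $G(y)=F(x_1+y)-w$ is a quadratic mapping from $\HH_E$ to $E$ with quadratic part $Q_E$, and
\[
0\in\conv\big(G(\HH_E)+\Lambda_E\big).
\]
The pair $(Q_E,\Lambda_E)$ is regular. By (a) and Lemma \ref{exc}, the set $G(\HH_E)+\Lambda_E$ is almost convex, and by induction it is convex. So it contains $0$, which means that $w\in\RR$.
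\end{proof}

\begin{remark}
For $m=2$, both $\gamma\ge m-1$ and (FC) are automatic. So $F(\HH)+\Lambda$ is convex exactly when the pair is not exceptional. This contains Theorem \ref{old1}; for $\HH=\R^n$, the two-function case was characterized in \cite{FO}.

All sections have finite-dimensional range, and the proof of Theorem \ref{main} uses neither completeness nor boundedness. The theorem therefore holds on any affine manifold of a real vector space, with indices computed on the direction space.
\end{remark}

We turn to necessity.

\begin{theorem}\label{converse}
Let $\Lambda$ be closed with $\Lambda\cap(-\Lambda)=\{0\}$, and let $P_\mu\succeq\varepsilon I$ for some $\mu\in\Lambda^*$ and $\varepsilon>0$. Put $\RR_L=(Q+L)(\HH)+\Lambda$.
\begin{itemize}
\item[(a)] The closure of $\RR_L$ is convex for every $L$ if and only if $(Q,\Lambda)$ is regular.
\item[(b)] $\RR_L$ is convex for every $L$ if and only if $(Q,\Lambda)$ is regular and satisfies {\rm(FC)}.
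\item[(c)] If $\dim\HH<\infty$, then $\RR_L$ is convex for every $L$ if and only if $(Q,\Lambda)$ is regular.
\end{itemize}
\end{theorem}

\begin{proof}
Sufficiency in (a) and (b) follows from Theorem \ref{main} and Lemma \ref{exc}.

(a) Let $(Q,\Lambda)$ not be regular.

\medskip
\noindent{\bf Case 1:} $\gamma=m-1$ and \eqref{par} holds.

Choose coordinates with $\nu=(0,\dots,0,1)$. The negative spectral subspace $N$ of $q$ has dimension $m-1\ge1$. Take a linear $\ell:\HH\to\R^{m-1}$ which vanishes on $N^\perp$ and satisfies $q(x)=-|\ell x|^2$ on $N$, and put $L=(\ell,0)$. Then $\RR_L$ lies in $\{(y,s):s\ge-|y|^2\}$ and contains all points $(\pm y,-|y|^2)$. So its closure is not convex.

\medskip
\noindent{\bf Case 2:} $1\le\ind q_\lambda\le m-2$ for some $\lambda\in\Lambda^*$.

The cone $\Lambda^*$ has interior points, so after a small change $\mu\in\inte\Lambda^*$. Passing to an equivalent inner product, we may assume that $P_\mu=I$. The negative spectrum of $P_\lambda$ consists of eigenvalues of total multiplicity at most $m-2$. Let $-a$ be the least one, let $N$ be its eigenspace, and put $\kappa=\lambda+a\mu\in\inte\Lambda^*$. Then $q_\kappa=0$ on $N$, and for some $\delta>0$,
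\begin{equation}\label{coer}
q_\kappa(x)\ge\delta\dist(x,N)^2\quad(x\in\HH),\qquad\kappa^Te\ge\delta|e|\quad(e\in\Lambda).
\end{equation}
Since $\dim N\le m-2$, there is $L:\HH\to\{\kappa,\mu\}^\perp$ which is injective on $N$. Scale it so that
\begin{equation}\label{large}
|Lx|>|Q(z)-Q(x)|\quad\text{for all unit vectors }x,z\in N .
\end{equation}
Put $F=Q+L$ and fix a unit vector $z\in N$. The point $Q(z)$ is the midpoint of $F(z)$ and $F(-z)$. Suppose that $F(x_n)+e_n\to Q(z)$ with $e_n\in\Lambda$. Multiplying by $\kappa^T$ and using \eqref{coer}, we get $\dist(x_n,N)\to0$ and $e_n\to0$. Multiplying by $\mu^T$, we get $\|x_n\|\to1$. A subsequence thus converges to a unit vector $x\in N$ with $Q(x)+Lx=Q(z)$, contrary to \eqref{large}. So the closure of $\RR_L$ is not convex.

\medskip
(b) Let $E$ be supporting, possibly $E=\R^m$, and let $(Q_E,\Lambda_E)$ not be regular. This pair satisfies the assumptions of the theorem, with the projection of $\mu$ onto $E$ in place of $\mu$. By (a), there is $L:\HH_E\to E$ such that $(Q_E+L)(\HH_E)+\Lambda_E$ is not convex. Extend $L$ by zero on $\HH_E^\perp$. By \eqref{face}, this nonconvex set equals $\RR_L\cap E$. Hence $\RR_L$ is not convex.

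\medskip
(c) We show that $\gamma_E\ge\gamma$ for every supporting $E$, so that regularity implies (FC). By induction along the chain, it suffices to take $E=\kappa^\perp$, where $\kappa\in\Lambda^*$ and $P_\kappa\succeq0$. Then $\HH_E=\ker P_\kappa$.

Let $\lambda$ be nonnegative on $\Lambda_E$, and let $q_\lambda$ have index $j\ge1$ on $\HH_E$. Adding a small positive multiple of $\mu$, we may assume that $q_\lambda$ is also nondegenerate on $\HH_E$. The dual cone of $\Lambda\cap E$ in $\R^m$ is the closure of $\Lambda^*+\R\kappa$, and $q_\kappa=0$ on $\HH_E$. Hence there is $\lambda'\in\Lambda^*$ such that $q_{\lambda'}$ is nondegenerate of index $j$ on $\HH_E$.

Let $V$ be the $q_{\lambda'}$-orthogonal complement of $\HH_E$. The decomposition $\HH=\HH_E\oplus V$ is also $q_\kappa$-orthogonal, and $q_\kappa$ is positive definite on $V$. For large $t$, the form $q_{\lambda'+t\kappa}$ therefore has index exactly $j$ on $\HH$. Since $\lambda'+t\kappa\in\Lambda^*$, we get $j\ge\gamma$.
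\end{proof}

For example, let $P_1,\dots,P_m$ be symmetric matrices with a positive definite nonnegative combination. Then $F(\R^n)+\R^m_+$ is convex for all linear terms if and only if no nonnegative combination has between $1$ and $m-2$ negative eigenvalues.

\begin{remark}
The following examples show the role of each hypothesis.

(i) For $m\ge3$, take $\HH=\R^{m-2}$, $Q(x)=|x|^2(1,\dots,1,-1)$ and $\Lambda=\R^m_+$. Then $\gamma=m-2$, and by Theorem \ref{converse} some $\RR_L$ has nonconvex closure. So the bound in Theorem \ref{main} is sharp.

(ii) Condition (FC) cannot be dropped from Theorem \ref{main}(b). For $t\in\R$ and $y,z_1,z_2\in\R^2$, let
\[
F=(t+y^Tz_1,\ t^2+y^Tz_2,\ |y|^2),\qquad\Lambda=\{u:u_3\ge|u_1|+|u_2|\}.
\]
Then $\gamma\ge2$, but $\RR=\{u:u_3>0\}\cup\{(t,t^2,0):t\in\R\}$ is not convex.

(iii) Definiteness cannot be dropped from Theorem \ref{converse}. For $Q(t)=-t^2(1,\dots,1)$ on $\R$ and $\Lambda=\R^m_+$, we have $\gamma=1$ and $\RR_L=\R^m$ for all $L$.
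\end{remark}

In the next two corollaries, the index conditions hold automatically.

\begin{corollary}\label{sum}
Let $\mathbb K$ be the real numbers, the complex numbers or the quaternions, and let $d=\dim_\R\mathbb K$. For $s=1,\dots,r$, let $\HH_s$ be a Hilbert space over $\mathbb K$, and let $F_s:\HH_s\to\R^m$ be a real quadratic mapping whose quadratic part satisfies $Q_s(ax)=|a|^2Q_s(x)$ for $a\in\mathbb K$. Assume that the cone $\Gamma=\conv Q_s(\HH_s)$ does not depend on $s$. Then
\[
F_1(\HH_1)+\dots+F_r(\HH_r)+\Lambda
\]
is convex if $m\le rd$. It is also convex if $m=rd+1$ and $\Gamma\cup\Lambda$ is not contained in a line.
\end{corollary}

\begin{proof}
Put $F(x)=\sum_sF_s(x_s)$ on $\HH=\bigoplus_s\HH_s$. Let $E$ be supporting, and let $q_\lambda(x)<0$ for some $x\in\HH_E$. For each $s$, the vector $Q(x)\in\Gamma$ is a finite sum of values of $Q_s$, and these lie in $E$ by \eqref{face}. So there is $y_s\in\HH_s\cap\HH_E$ with $q_\lambda(y_s)<0$. The form $q_\lambda$ is negative definite on $\bigoplus_s\mathbb Ky_s\subset\HH_E$. Hence $\gamma_E\ge rd$ for every supporting $E$, including $\R^m$. Now apply Theorem \ref{main}(b) and Lemma \ref{exc}.
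\end{proof}

With $r=1$, Theorem \ref{old1} thus extends to three Hermitian quadratic functions on a complex Hilbert space, and to five on a quaternionic one. With $Q_1=\dots=Q_r$, we are in the setting of Beck's quadratic matrix functions \cite{Beck}. The corollary shows that the blocks need only generate the same convex cone.

\begin{corollary}
Suppose that there are bounded operators $U_n$ on $\HH$ such that $Q(U_nx)=Q(x)$ and $U_nx\to0$ weakly for all $x$. Then $F(\HH)+\Lambda$ is convex, whatever $m$, $L$ and $\Lambda$ are.
\end{corollary}

\begin{proof}
Let $E$ be supporting, $x\in\HH_E$ and $q_\lambda(x)=-1$. All $U_nx$ lie in $\HH_E$. Given $j$, choose $n_1<\dots<n_j$ successively so that $|\langle P_\lambda U_{n_a}x,U_{n_b}x\rangle|<1/j$ for $a<b$. The matrix of $q_\lambda$ on these $j$ vectors is negative definite. Hence $\gamma_E=\infty$, and Theorem \ref{main}(b) and Lemma \ref{exc} apply.
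\end{proof}

For shift-invariant forms, the convexity of the closure of the range is due to Megretski and Treil \cite{MT}. Here the range itself is convex, and linear terms are allowed.

Without linear terms, one more function can be treated.

\begin{corollary}\label{forms}
Let $m\ge2$, $\inte\Lambda\ne\emptyset$ and $\gamma\ge m-2$. Then $Q(\HH)+\Lambda$ is almost convex if and only if one of the following holds:
\begin{itemize}
\item[(i)] $q_\kappa\ge0$ for some $\kappa\in\Lambda^*\setminus\{0\}$;
\item[(ii)] $Q(x)\in-\inte\Lambda$ for some $x\in\HH$.
\end{itemize}
If moreover $\gamma_E\ge\dim E-1$ for all supporting $E\ne\R^m$, then ``almost convex'' can be replaced by ``convex''.
\end{corollary}

\begin{proof}
Here $\RR=Q(\HH)+\Lambda$ is a cone, and (ii) is equivalent to $\RR=\R^m$. If (i) fails, then $\conv\RR=\R^m$, so almost convexity is equivalent to (ii).

Assume (i) and let $w\in\inte\conv\RR$, so that $\kappa^Tw>0$. Let $\pi$ be the orthogonal projection onto $w^\perp$. The dual cone of $\pi\Lambda$ in $w^\perp$ is $\Lambda^*\cap w^\perp$, so $\gamma(\pi Q,\pi\Lambda)\ge m-2$. By Theorem \ref{main}(a), applied in $w^\perp$, the cone $\pi\RR$ is almost convex. Its convex hull has $0=\pi w$ as an interior point, so $\pi\RR=w^\perp$. Take $e\in\inte\Lambda$ and $y\in\RR$ with $\pi y=-\pi e$. Then $y+e=tw$ for some $t$, and $t\kappa^Tw\ge\kappa^Te>0$. Hence $t>0$ and $w\in\RR$.

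For the last assertion, repeat the induction in the proof of Theorem \ref{main}(b) with $F=Q$. There $\min f_\lambda=0$, so $x_1\in\HH_E$ and $G(\HH_E)=Q_E(\HH_E)-w$. A homogeneous mapping is never exceptional, so $\gamma_E\ge\dim E-1$ suffices for Theorem \ref{main}(a) at each step.
\end{proof}

For $m=3$, all index conditions in Corollary \ref{forms} are empty. This gives Theorem \ref{old2} on every Hilbert space and for every cone with interior. The same criterion holds for four complex Hermitian forms, since then all $\gamma_E\ge2$.

We end with the S-lemma.

\begin{corollary}
Let $m\ge2$, let $f:\HH\to\R$ and $G:\HH\to\R^{m-1}$ be quadratic, and let $K\subset\R^{m-1}$ be a convex cone with $0\in\inte\conv(G(\HH)+K)$. Exclude the case where $K=\{0\}$ and $G$ is affine. Assume that, for all $\lambda_0\ge0$ and $\lambda\in K^*$, the quadratic part of $\lambda_0f+\lambda^TG$ has index $0$ or at least $m-1$. Then the following are equivalent:
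\begin{itemize}
\item[(i)] $f(x)\ge0$ whenever $G(x)\in-K$;
\item[(ii)] there is $\lambda\in K^*$ such that $f+\lambda^TG\ge0$ on $\HH$.
\end{itemize}
\end{corollary}

\begin{proof}
Clearly (ii) implies (i). Put $F=(f,G)$ and $\Lambda=\R_+\times K$. If this pair were exceptional, then $Q(\HH)\cup\Lambda$ would lie in $\R\times\{0\}$, which is the excluded case. So $\RR$ is almost convex. Under (i), no point $(-\varepsilon,0)$ with $\varepsilon>0$ lies in $\RR$, and hence $0\notin\inte\conv\RR$. Thus some $(\lambda_0,\lambda)\ne0$ is nonnegative on $\RR$. This gives $\lambda_0\ge0$, $\lambda\in K^*$ and $\lambda_0f+\lambda^TG\ge0$. The assumption on $G(\HH)+K$ rules out $\lambda_0=0$, and we divide by $\lambda_0$.
\end{proof}

For $m=2$ and $K=\R_+$, this is the S-lemma of \cite{Nguyen}. For $m=3$, $K=\R^2_+$ and Hermitian functions, it is the complex S-lemma of \cite{FY}, \cite{BE}. In the latter case, the complex structure is needed only to exclude combinations with exactly one negative direction.

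\end{document}
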